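\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\loc}{\Sigma^{\mathrm{loc}}_{\I,s}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rad}{rad}

\begin{document}

\begin{center}
{\LARGE\bf The sharp cost of crosstalk in group-sparse recovery\\[4pt] with block diagonal subexponential matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
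\end{center}

\begin{abstract}
We consider group $\ell_1$-minimization with the matrix $\Phi\Psi$, where $\Psi$ is unitary and $\Phi$ has $L$ independent $m\times d$ diagonal blocks with i.i.d.\ subexponential entries. We assume that $C(L+\log^3d)\le m\le d/C$. If the groups have a common size $g$ and lie inside the blocks, the problem decouples for $\Psi=I$. We determine, up to constants, how much can be lost when $\Psi$ moves away from $I$. First, in the worst case over $\|\Psi-I\|\le\varepsilon$, the threshold for exact recovery of signals with $s$ active groups in each block is $m\asymp s(g+\log(d/m))(1+\varepsilon^2L)$. Second, for large $L$ and $m\ge Cs(g+\log(d/m))$, the best constant of $\ell_2$ instance optimality in probability that holds for every $\Psi$ has order $\sqrt L$, whereas it is bounded for one block. A plane rotation through an angle of order $L^{-1/2}$ already attains this order. We also find the worst-case constant when the groups have unequal sizes.
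\end{abstract}

\section{Introduction}

In compressed sensing, an $s$-sparse vector $x\in\CC^d$ has to be found from $m\ll d$ linear measurements $y=\Phi x$. Suppose that $\Phi$ has i.i.d.\ centered subgaussian or subexponential entries and that $m\ge Cs\log(ed/s)$. Then, with high probability, $x$ is the only solution of
\[
\min_{z\in\CC^d}\|z\|_1\qquad\text{subject to }\Phi z=y;
\]
see \cite{CT,FL,FR}. The same program, with its equality constraint unchanged, also tolerates errors. For an arbitrary fixed $x$, its $\ell_2$ error is with high probability at most a constant times the $\ell_2$ distance from $x$ to the $s$-sparse vectors. This property is called instance optimality in probability. It was proved for Gaussian matrices by Wojtaszczyk \cite{W} and for Bernoulli matrices in \cite{DPW}. The proofs rest on the quotient property, which is now known for Weibull entries \cite{F} and for much heavier tails \cite{GKKMR}.

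This paper concerns measurements taken by $L$ separate sensors. Put $N=dL$, and divide $[N]$ into consecutive \emph{blocks} $B_1,\dots,B_L$ of length $d$. Let
\begin{equation}\label{eq:model}
\Phi=\begin{pmatrix}\Phi_1&&\\&\ddots&\\&&\Phi_L\end{pmatrix},
\qquad A=\frac1{\sqrt m}\,\Phi\Psi .
\end{equation}
Here $\Psi$ is a deterministic $N\times N$ unitary matrix. The entries of the $m\times d$ matrices $\Phi_l$ are independent copies of a real random variable $\xi$ with mean $0$, variance $1$ and subexponential norm at most $\tau$. All constants below depend only on $\tau$.

Let $\I=\{\I_1,\dots,\I_G\}$ be a partition of $[N]$ into \emph{groups}, and let $g$ be the largest group size. We write $\|z\|_{\I,1}=\sum_i\|z_{\I_i}\|_2$. For an integer $s\ge1$, the set of vectors with at most $s$ nonzero groups is denoted by $\Sigma_{\I,s}$. For $\eta\ge0$, let $\Delta_\eta(y)$ be the set of solutions of
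\begin{equation}\label{eq:program}
\min_{z\in\CC^N}\|z\|_{\I,1}\qquad\text{subject to }\|Az-y\|_2\le\eta .
\end{equation}
Group $\ell_1$-minimization is the decoder $\Delta=\Delta_0$.

For subgaussian entries, the restricted isometry property of \eqref{eq:model} was studied by Eftekhari et al.\ \cite{EYRW} and, with groups, by Koep et al.\ \cite{KBM}. Dai, Diao and Wang treated subexponential entries and gave the following guarantee, which asks nothing of the basis.

\begin{theorem}[Theorem 2 in \cite{DDW}]\label{th:DDW}
If $m\ge C\max\big(gLs\log\frac{dL}{gs},\,\log\frac1p\big)$, then $\Delta$ recovers the vectors of $\Sigma_{\I,s}$ exactly with probability at least $1-p$.
\end{theorem}

We ask how far this theorem can be strengthened. When $\Psi=I$ and no group meets two blocks, the decoder splits into $L$ one-block problems, and this suggests two directions. One may hope to recover the larger class
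\[
\loc=\{x\in\CC^N:\ x\text{ has at most $s$ nonzero groups in each block}\}
\]
with no more rows per block than a single block needs. One may also hope for instance optimality with a constant that does not depend on $L$. We show that a small amount of crosstalk between the blocks defeats both hopes, and we determine the worst possible loss in each case.

Throughout the paper we assume, for a sufficiently large constant $C_0$, that
\begin{equation}\label{eq:range}
C_0(L+\log^3d)\le m\le d/C_0,
\qquad\text{and we put}\quad \Lambda=\log(d/m).
\end{equation}
The phrase \emph{with high probability} (w.h.p.) means with probability at least $1-C\exp(-cm^{1/3})$. Our first result concerns exact recovery.

\begin{theorem}\label{th:exact}
Assume \eqref{eq:range} and $L\ge2$. Suppose that each block is a union of groups of size $g$. Let $1\le s\le d/g$ and $0\le\varepsilon\le2$.
\begin{enumerate}
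\item If $m\ge Cs(g+\Lambda)(1+\varepsilon^2L)$ and $\|\Psi-I\|\le\varepsilon$, then w.h.p.\ $\Delta(Ax)=\{x\}$ for all $x\in\loc$.
\item If $m\le cs(g+\Lambda)(1+\varepsilon^2L)$, then there are a plane rotation $\Psi$ with $\|\Psi-I\|\le\varepsilon$ and a vector $x\in\loc$, both deterministic, such that w.h.p.\ $x\notin\Delta(Ax)$.
\end{enumerate}
\end{theorem}

We turn to stability. Let $\bar g=N/G$ be the average group size, and put
\begin{equation}\label{eq:Theta}
\Theta=\sqrt{L\,\frac{g+\Lambda}{\bar g+\Lambda}} .
\end{equation}
Thus $\Theta\ge\sqrt L$, with equality when all groups have the same size. The next theorem is our main lower bound. Within its range, the bound grows as the basis approaches the identity.

\begin{theorem}\label{th:lower}
There are constants $C_1,c_1>0$ with the following property. Assume \eqref{eq:range} and $m\ge s(g+\Lambda)$. Let $B_1$ be a union of groups of size $g$, and let each other block be a union of groups of size $h\le g$. Suppose that $C_1/\Theta\le\varepsilon\le\sqrt L/(2\Theta)$ and that
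\begin{equation}\label{eq:leak}
\|\Psi-I\|\le\varepsilon,\qquad \sum_{j>d}|\Psi_{j1}|\ge\frac{\varepsilon\sqrt N}{10}.
\end{equation}
Then there is a deterministic vector $w$ with $\|w\|_2\le1$ for which the following holds w.h.p. For all $x_0\in\Sigma_{\I,s}$, $t>0$ and $0\le\eta\le c_1t$,
\[
\|\hat x-x_0\|_2\ge\frac{c_1t}{\varepsilon}\qquad\text{for every }\hat x\in\Delta_\eta\big(A(x_0+tw)\big).
\]
\end{theorem}

For the matching upper bound, let $\sigma_s(x)_{\I,1}$ and $\sigma_s(x)_2$ be the distances from $x$ to $\Sigma_{\I,s}$ in the norms $\|\cdot\|_{\I,1}$ and $\|\cdot\|_2$. A noise vector $\zeta=(\zeta^1,\dots,\zeta^L)\in(\CC^m)^L$ is measured by a blockwise version of the norm used in \cite{DPW}:
\[
\|\zeta\|_*=\Big(\sum_{l=1}^L\max\big(\|\zeta^l\|_2^2,\ \Lambda\|\zeta^l\|_\infty^2\big)\Big)^{1/2}.
\]

\begin{theorem}\label{th:upper}
Assume \eqref{eq:range} and $m\ge Cs(g+\Lambda)$.
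\begin{enumerate}
\item Let $\I$ and $\Psi$ be arbitrary. Then w.h.p., for all $x$, all $\zeta$ and all $\hat x\in\Delta(Ax+\zeta)$,
\begin{equation}\label{eq:uniform}
\|\hat x-x\|_2\le\frac{C}{\sqrt s}\,\sigma_s(x)_{\I,1}+C\Theta\|\zeta\|_* .
\end{equation}
Moreover, for each fixed $x$, w.h.p.\ every $\hat x\in\Delta(Ax)$ satisfies
\begin{equation}\label{eq:instance}
\|\hat x-x\|_2\le C\Theta\,\sigma_s(x)_2 .
\end{equation}
\item Let each block be a union of groups of size $g$, and let $\|\Psi-I\|\le cm/(d\sqrt L)$. Then w.h.p.\ $\|\hat x-x\|_2\le C\|\zeta\|_*$ for all $x\in\loc$, all $\zeta$ and all $\hat x\in\Delta(Ax+\zeta)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:sharp}
Condition \eqref{eq:leak} holds for the rotation through the angle $\varepsilon$ in the plane spanned by $e_1$ and $\sum_{j>d}e_j$. It also holds for $\exp(i\varepsilon H)=(\cos\varepsilon)I+i(\sin\varepsilon)H$, where $H$ is a normalized symmetric Hadamard matrix.

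Let $L$ exceed a large constant, and take $\varepsilon=C_1/\Theta$ and $x=x_0+tw$. Then $\sigma_s(x)_2\le t$, while $\|\hat x-x\|_2\ge c\Theta t$. Also $\|Aw\|_*\le2$ w.h.p., by Lemma \ref{lem:fixed}. Hence, for the partitions of Theorem \ref{th:lower}, the factor $\Theta$ is optimal in both \eqref{eq:uniform} and \eqref{eq:instance}. This is so for every admissible law of $\xi$, including the Gaussian law.

For groups of equal size and a fixed ratio $m/d$, Theorems \ref{th:lower} and \ref{th:upper}(ii) exhibit a jump. The worst amplification of errors over $\|\Psi-I\|\le\varepsilon$ is bounded when $\varepsilon\sqrt L$ is small, and it has order $\sqrt L$ once $\varepsilon\sqrt L$ exceeds a constant. For general $m/d$ we locate the jump only up to a factor of order $d/m$.
\end{remark}

\begin{remark}
For the class $\Sigma_{\I,s}$, the multiplicative factor $L$ in Theorem \ref{th:DDW} is not needed in the range \eqref{eq:range}, as \eqref{eq:uniform} shows. For $\loc$ and any fixed $\varepsilon>0$, Theorem \ref{th:exact} shows that a factor of order $L$ is needed.

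The loss is caused by the decoder. The rotation in Theorem \ref{th:exact}(ii) maps $\loc$ into $\Sigma^{\mathrm{loc}}_{\I,2s}$. By part (i) with $\varepsilon=0$, decoding each block separately therefore finds $\Psi x$, and hence $x$, as soon as $m\ge Cs(g+\Lambda)$. Likewise, Lemma \ref{lem:width} shows that the amplification in Theorem \ref{th:lower} disappears if $m\ge Cs(g+\Lambda)$ and $\eta$ is set to the true noise level.
\end{remark}

\begin{remark}
For $g=1$, the class $\loc$ is an instance of sparsity in levels, which was introduced by Adcock et al.\ \cite{AHPR} for subsampled unitary matrices. Their sufficient conditions involve relative sparsities, and $s(1+\varepsilon^2L)$ is the order of the largest relative sparsity of our rotation. Examples of interference in which relative sparsities cannot be ignored appear in \cite[Section 4.7.4]{AHRT}. Bastounis and Hansen \cite{BH} proved that the dependence on the number of levels in their restricted isometry condition is optimal. The resulting uniform guarantee of Li and Adcock \cite{LA} is quadratic in that number. Theorem \ref{th:exact} gives matching bounds for the decoder itself, in the model \eqref{eq:model} and at every strength of interference.

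On stability, the closest work is that of Brugiapaglia and Adcock \cite{BA}. For $g=1$ and matrices with the restricted isometry property, their method bounds the amplification by a quantity of order $\sqrt{mL/s}$. We know of no earlier result showing that the error of the decoder does grow with $L$ in this model. The quotient estimates of \cite{LPRT,DPW,F,GKKMR} assume independent columns, so they do not apply to $\Phi\Psi$. Theorem \ref{th:quotient} below supplies the estimate that we need.
\end{remark}

Both lower bounds come from one mechanism, which we describe for $g=1$. To reproduce the measurements of a flat unit vector $v$ block by block costs about $\sqrt{mL/\Lambda}$ in the $\ell_1$ norm. Suppose now that $\Psi e_1\approx e_1+\varepsilon v$. The decoder can instead use the coefficient $1/\varepsilon$ on $e_1$ and cancel its effect on the first sensor with other columns of the first block. This costs about $\varepsilon^{-1}\sqrt{m/\Lambda}$. When $\varepsilon\sqrt L$ is large, the decoder prefers the second solution, although its Euclidean norm is of order $1/\varepsilon$.

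\section{Preliminaries}

\subsection{Notations}

The letters $C$ and $c$ stand for positive constants that may differ between occurrences. They do not change when $C_0$ is enlarged, and $C_0$ is chosen last. We put
\[
\rho=\frac md=e^{-\Lambda},\qquad \delta=\rho^{1/4}+m^{-1/3},\qquad \beta_g=\sqrt{\frac m{g+\Lambda}} .
\]
By \eqref{eq:range}, the numbers $\rho$, $\delta$ and $L/m$ are as small as we wish, and $\Lambda\le\log d\le(m/C_0)^{1/3}$. In particular, a union bound over $d^3$ events preserves high probability. Condition \eqref{eq:range} remains true when $L$ is replaced by $1$, so every result may be applied to a single block.

For $x\in\CC^N$, the vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. We write $x^l\in\CC^d$ for the restriction of $x$ to $B_l$, and identify it with $x_{B_l}$ when convenient. We put
\[
\|x\|_{\B,1}=\sum_{l=1}^L\|x^l\|_2,\qquad\text{so that}\qquad d^{-1/2}\|x\|_1\le\|x\|_{\B,1}\le\sqrt L\,\|x\|_2 .
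\]
If $S$ is a union of groups, the triangle inequality gives
\begin{equation}\label{eq:cone}
\|z\|_{\I,1}\le\|x+z\|_{\I,1}-\|x\|_{\I,1}+2\|z_S\|_{\I,1}+2\|x_{S^c}\|_{\I,1}.
\end{equation}

The operator and Frobenius norms of a matrix $M$ are $\|M\|$ and $\|M\|_F$. The submatrix formed by the columns in $S$ is $M_{:,S}$. For $a\in\CC^L$ we put $D_a=\operatorname{diag}(a_1I_d,\dots,a_LI_d)$. The norm dual to $\|\cdot\|_*$, on $\CC^{mL}$ or on $\CC^m$, is denoted by $\|\cdot\|_\circ$. It satisfies
\begin{equation}\label{eq:dual}
\|\lambda\|_\circ^2=\sum_l\|\lambda^l\|_\circ^2,\qquad \|\lambda\|_2\le\sqrt\Lambda\,\|\lambda\|_\circ .
\end{equation}

\subsection{Subexponential random variables}

The subexponential norm of $\xi$ is the least $t$ with $\E e^{|\xi|/t}\le2$. Let $\xi_i$ be i.i.d.\ centered real variables with variance at least $1/4$ and subexponential norm at most $\tau+2$. Let $X=\sum_ia_i\xi_i$ with $a_i\in\CC$. Then
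\begin{equation}\label{eq:bernstein}
\Prob\{|X|\ge t\}\le4\exp\Big(-c\min\Big(\frac{t^2}{\|a\|_2^2},\frac t{\|a\|_\infty}\Big)\Big),
\qquad \E|X|\ge c\|a\|_2 .
\end{equation}
The first estimate is Bernstein's inequality \cite[Theorem 2.8.1]{V}. It gives $\E|X|^4\le C\|a\|_2^4$. The second then follows, as in \cite{DDW}, from $\E|X|^2\le(\E|X|)^{2/3}(\E|X|^4)^{1/3}$.

\begin{lemma}\label{lem:fixed}
For each fixed $y\in\CC^N$, w.h.p.\ $\|m^{-1/2}\Phi y\|_*\le2\|y\|_2$.
\end{lemma}

\begin{proof}
By a union bound it suffices to treat one block with $\|y^l\|_2=1$. The variables $V_i=|(\Phi_ly^l)_i|$ are independent, with $\E V_i^2=1$ and $\E V_i^4\le C$. By \eqref{eq:bernstein}, w.h.p.\ $\max_iV_i\le m^{1/3}\le\sqrt{m/\Lambda}$. Bernstein's inequality for bounded variables shows that w.h.p.\ $\sum_i\min(V_i^2,m^{2/3})\le2m$. These two bounds prove the claim.
\end{proof}

We also use a special case of Lata{\l}a's theorem \cite{L}. If $m\le d$ and $\Xi$ is an $m\times d$ matrix with i.i.d.\ centered entries, then
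\begin{equation}\label{eq:latala}
\E\|\Xi\|\le C\sqrt d\,(\E\,\Xi_{11}^4)^{1/4}.
\end{equation}

\subsection{Concentration and nets}

\begin{lemma}[Maurey \cite{M}; Talagrand \cite{T}]\label{lem:convex}
Let $X\in\RR^k$ have independent coordinates with values in $[-R,R]$, and let $f:\RR^k\to[0,\infty)$ be convex.
\begin{enumerate}
\item Put $\tilde f(x)=\inf_{x'}\{f(x')+\|x-x'\|_2^2/(16R^2)\}$. Then $\E e^{\tilde f(X)}\,\E e^{-f(X)}\le1$.
\item If $f$ is $1$-Lipschitz and $\mu$ is a median of $f(X)$, then $\Prob\{|f(X)-\mu|\ge t\}\le4e^{-t^2/(16R^2)}$.
\end{enumerate}
\end{lemma}

Let $\gamma$ be a standard Gaussian vector in $\RR^N$. For a bounded set $T\subset\CC^N$ we put
\[
\omega(T)=\E\sup_{y\in T}|\langle\gamma,y\rangle|,\qquad \rad(T)=\sup_{y\in T}\|y\|_2 .
\]
The first supremum is a $\rad(T)$-Lipschitz function of $\gamma$. By Gaussian concentration, its $L_p$ norm is at most $\omega(T)+C\sqrt p\rad(T)$, and
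\begin{equation}\label{eq:union}
\omega(T_1\cup\dots\cup T_k)\le\max_i\omega(T_i)+C\sqrt{\log k}\,\max_i\rad(T_i).
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $M$ be a complex matrix with $N$ rows and $\|M\|\le\kappa$. Let $\I$ divide its columns into groups of size at most $g$. Then, for $b_1,b_2>0$,
\[
\omega\big(\{Mz:\ \|z\|_{\I,1}\le b_1,\ \|z\|_2\le b_2\}\big)\le3\kappa\sqrt{g+\Lambda}\;b_1+2\rho\|M\|_F\,b_2 .
\]
\end{lemma}

\begin{proof}
Put $W_i=\|(M^*\gamma)_{\I_i}\|_2$ and $t=3\kappa\sqrt{g+\Lambda}\ge\kappa(\sqrt g+\sqrt{8\Lambda})$. Gaussian concentration gives $\Prob\{W_i>t\}\le\rho^4$. Since $\E W_i^4\le3(\E W_i^2)^2$, the Cauchy--Schwarz inequality gives $\E(W_i-t)_+^2\le2\rho^2\,\E W_i^2$. The claim follows because $\sum_i\E W_i^2=\|M\|_F^2$ and
\[
|\langle\gamma,Mz\rangle|\le t\|z\|_{\I,1}+\Big(\sum_i(W_i-t)_+^2\Big)^{1/2}\|z\|_2 .\qedhere
\]
\end{proof}

Finally, we use the volumetric bound for nets \cite[Section 4.2]{V}. Every subset of a Euclidean ball of radius $b$ in $\RR^k$ contains a $t$-net of itself with at most $(1+2b/t)^k$ points.

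\section{Lower estimates for the measurements}

Following \cite{FL,DDW}, we estimate the measurements in the $\ell_1$ norm. We keep the full sum $\|y\|_{\B,1}$ in the lower bound, since our examples depend on it. The first lemma uses the symmetrization method that is customary for heavy-tailed matrices; compare \cite{DLR}. It does not require \eqref{eq:range}.

\begin{lemma}\label{lem:deviation}
There is a constant $c_0>0$ with the following property. Suppose that $m\ge\log N$ and $1\le p\le m$, and let $T\subset\CC^N$ be bounded. With probability at least $1-e^{-p}$,
\[
\frac1m\|\Phi y\|_1\ge c_0\|y\|_{\B,1}-\frac C{\sqrt m}\big(\omega(T)+\sqrt p\rad(T)\big)\qquad\text{for all }y\in T .
\]
\end{lemma}

\begin{proof}
First let $T\subset\RR^N$, and put $W(T)=\sup_{y\in T}\big|\|\Phi y\|_1-\E\|\Phi y\|_1\big|$. Let $Y$ be $m^{-1/2}$ times the sum of the rows of $\Phi$. Its coordinates are independent and centered. We symmetrize over the rows, remove the absolute values by contraction, desymmetrize, and then symmetrize over the coordinates \cite[Lemma 6.3 and Theorem 4.12]{LT}. With independent random signs $r_j$, this gives
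\[
\|W(T)\|_{L_p}\le C\sqrt m\,\Big\|\sup_{y\in T}|\langle Y,y\rangle|\Big\|_{L_p}
\le C\sqrt m\,\Big\|\sup_{y\in T}\Big|\sum_jr_jY_jy_j\Big|\Big\|_{L_p}.
\]

Put $\tilde Y_j=\min(|Y_j|,\sqrt m)$ and $V=\max(1,\|Y\|_\infty/\sqrt m)$, so that $|Y_j|\le V\tilde Y_j$. By \eqref{eq:bernstein}, $\Prob\{\tilde Y_j>t\}\le4e^{-ct^2}$ for $t\ge0$, and $\Prob\{V>t\}\le4Ne^{-cmt}$ for $t\ge1$. As $p$ and $\log N$ are at most $m$, we have $\|V\|_{L_{2p}}\le C$. Apply the contraction principle conditionally on $Y$, then the Cauchy--Schwarz inequality, and then the comparison of symmetric variables with dominated tails \cite[Theorem 4.4 and Lemma 4.6]{LT}. We obtain
\[
\frac{\|W(T)\|_{L_p}}{\sqrt m}\le C\Big\|\sup_{y\in T}\Big|\sum_jr_j\tilde Y_jy_j\Big|\Big\|_{L_{2p}}
\le C\Big\|\sup_{y\in T}|\langle\gamma,y\rangle|\Big\|_{L_{2p}}
\le C\big(\omega(T)+\sqrt p\rad(T)\big).
\]

Now let $T$ be complex. By the second estimate in \eqref{eq:bernstein}, every $y\in T$ satisfies
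\[
2\|\Phi y\|_1\ge\|\Phi\re y\|_1+\|\Phi\im y\|_1\ge cm\|y\|_{\B,1}-W(\re T)-W(\im T).
\]
Taking real or imaginary parts increases neither $\omega$ nor $\rad$. Markov's inequality for the $p$-th power of $W(\re T)+W(\im T)$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:width}
For arbitrary $\I$ and $\Psi$, w.h.p.
\[
\|z\|_2\le C\|Az\|_2+C\beta_g^{-1}\|z\|_{\I,1}\qquad\text{for all }z\in\CC^N .
\]
\end{lemma}

\begin{proof}
For a small constant $b>0$, let $K=\{z:\|z\|_2\le1,\ \|z\|_{\I,1}\le b\beta_g\}$. Let $T$ be the union of the sets $D_a\Psi K$ over all $a$ in the unit ball of $\RR^L$. We have $\|D_a\Psi\|\le1$ and $\|D_a\Psi\|_F\le\sqrt d$. Hence $\rad(T)\le1$, and Lemma \ref{lem:gauss} gives $\omega(D_a\Psi K)\le(3b+2\sqrt\rho)\sqrt m$.

The function $a\mapsto\sup_{z\in K}|\langle\gamma,D_a\Psi z\rangle|$ is a seminorm. Its maximum over the ball is therefore at most twice its maximum over a $1/2$-net, which can be taken to have at most $5^L$ points. By \eqref{eq:union},
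\[
\omega(T)\le(6b+4\sqrt\rho)\sqrt m+C\sqrt L .
\]
Apply Lemma \ref{lem:deviation} with $p=m^{1/3}$. If $b$ is small and $C_0$ is large, then w.h.p.\ $m^{-1}\|\Phi y\|_1\ge c_0\|y\|_{\B,1}-c_0/2$ for all $y\in T$.

Let $z\in K$ be a unit vector. Choose $a_l=\|(\Psi z)^l\|_2$ and $y=D_a\Psi z$. Then $\|a\|_2=\|y\|_{\B,1}=1$, so
\[
\frac{c_0}2\le\frac1m\sum_la_l\|\Phi_l(\Psi z)^l\|_1\le\|Az\|_2 .
\]
A unit vector outside $K$ satisfies $1\le\|z\|_{\I,1}/(b\beta_g)$. The lemma follows by homogeneity.
\end{proof}

\begin{lemma}\label{lem:blocks}
Let each block $B_l$ be a union of groups of size $g_l$. Fix an $N\times N$ matrix $M$, positive numbers $\kappa_l\ge\|M_{:,B_l}\|$, and a vector $v$ with $\|v\|_2\le1$. Then w.h.p., for all $z\in\CC^N$ and $t\in\RR$, the vector $y=Mz-tv$ satisfies
\[
\|y\|_{\B,1}\le\frac Cm\|\Phi y\|_1+C\nu(z,t),\qquad\text{where}\quad
\nu(z,t)=\delta|t|+\sum_{l=1}^L\kappa_l\Big(\frac{\|z^l\|_{\I,1}}{\beta_{g_l}}+\delta\|z^l\|_2\Big).
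\]
\end{lemma}

\begin{proof}
The set $T=\{Mz-tv:\nu(z,t)\le1\}$ is the convex hull of $T_0=\{tv:\delta|t|\le1\}$ and the sets
\[
T_l=\{Mz:\ z=z_{B_l},\ \nu(z,0)\le1\},\qquad 1\le l\le L .
\]
Each of them has radius at most $1/\delta\le m^{1/3}$, and $\omega(T_0)\le m^{1/3}$. Since $\|M_{:,B_l}\|_F\le\kappa_l\sqrt d$, Lemma \ref{lem:gauss} gives $\omega(T_l)\le(3+2\sqrt\rho/\delta)\sqrt m\le5\sqrt m$. Thus $\omega(T)\le C\sqrt m$ by \eqref{eq:union}. Lemma \ref{lem:deviation} with $p=m^{1/3}$ shows that w.h.p.\ $c_0\|y\|_{\B,1}\le m^{-1}\|\Phi y\|_1+C$ on $T$. The claim follows by homogeneity.
\end{proof}

\section{The quotient property of block diagonal matrices}

We next show that every vector of measurements has a preimage of small group $\ell_1$ norm. The result enters both the upper and the lower bounds. For the proof of Theorem \ref{th:lower} we need it for matrices that are only close to unitary.

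\begin{theorem}\label{th:quotient}
Assume \eqref{eq:range}, and let $\I$ be arbitrary. Let $M$ be a fixed complex $N\times N$ matrix whose singular values lie in $[1/2,1]$. Then w.h.p., for every $\zeta\in\CC^{mL}$ there is $u\in\CC^N$ with
\[
\frac1{\sqrt m}\Phi Mu=\zeta,\qquad \|u\|_{\I,1}\le C\sqrt L\,\beta_{\bar g}\|\zeta\|_*,\qquad \|u\|_2\le C\rho^{1/4}\|\zeta\|_* .
\]
\end{theorem}

By duality, the task is to show that $M^*\Phi^\top\lambda$ is far from a cube, uniformly in $\lambda$. A direct union bound is not enough, because $\lambda$ has $mL$ coordinates while most of its mass may lie in one block. The next three subsections prepare the proof. We first reduce to bounded entries. We then find one distribution that lies below all directions $\lambda^l$ in the convex order. Finally, we take the union bound one block at a time.

\subsection{Truncation}

Choose $R=C\Lambda$ so that $\E\,\xi^4\mathbf 1_{\{|\xi|>R/2\}}\le\rho^2$, and put
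\[
\xi'=\xi\mathbf 1_{\{|\xi|\le R/2\}}-\E\,\xi\mathbf 1_{\{|\xi|\le R/2\}} .
\]
Then $|\xi'|\le R$ and $\|\xi-\xi'\|_{L_4}\le2\sqrt\rho$. Both $|\xi'|$ and $|\xi-\xi'|$ are at most $|\xi|+1$. In particular, \eqref{eq:bernstein} applies to copies of $\xi'$. Let $\Phi'$ be the block diagonal matrix obtained by treating every entry of every $\Phi_l$ in this way.

\begin{lemma}\label{lem:norms}
W.h.p.\ $\|\Phi\|\le C\sqrt d$, $\|\Phi-\Phi'\|\le C\sqrt m$, and $\|\Phi^\top\lambda\|_2\ge c\sqrt d\,\|\lambda\|_2$ for all $\lambda\in\CC^{mL}$.
\end{lemma}

\begin{proof}
It suffices to treat one block. Let $\Xi$ be $\Phi_l$ or $\Phi_l-\Phi_l'$. By \eqref{eq:latala}, $\E\|\Xi\|$ is at most $C\sqrt d$ or $C\sqrt m$, respectively. Let $\tilde\Xi$ be obtained by clipping the entries of $\Xi$ to $[-m^{1/3},m^{1/3}]$. Then $\tilde\Xi=\Xi$ w.h.p., and in particular with probability at least $3/4$. Hence $\|\tilde\Xi\|$ has a median that is at most $4\E\|\Xi\|$. Lemma \ref{lem:convex}(ii) with $t=\sqrt m$ gives the first two claims.

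For the third, apply Lemma \ref{lem:deviation} to the single $d\times m$ block $\Phi_l^\top$, with $T$ the unit sphere of $\CC^m$ and $p=m$. With probability at least $1-e^{-m}$, all $\lambda\in T$ satisfy
\[
\|\Phi_l^\top\lambda\|_2\ge d^{-1/2}\|\Phi_l^\top\lambda\|_1\ge\sqrt d\,(c_0-C\sqrt\rho).\qedhere
\]
\end{proof}

\subsection{A common minorant}

For bounded random vectors, write $X\preceq Y$ if $\E f(X)\le\E f(Y)$ for every real-valued convex $f$. This relation holds when $X$ is a conditional expectation of $Y$. It also holds when $Y$ is centered and $X=tY$ with $0\le t\le1$. It is preserved by linear maps and by forming vectors with independent coordinates.

Put $n=\lfloor\Lambda/16\rfloor$, so that $n\ge\Lambda/32\ge1$. Let $S_n$ be a sum of $n$ independent random signs. The division into $n$ parts in the next proof follows an idea of Montgomery-Smith \cite{MS}.

\begin{lemma}\label{lem:minorant}
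Let $\xi_i'$ be independent copies of $\xi'$. For a suitable constant $0<c_2\le1$, put
\[
U=\Big\{u\in\CC^m:\ \|u\|_\circ=1,\quad \frac{c_2}{\sqrt n}S_n\preceq\sum_{i=1}^mu_i\xi_i'\Big\}.
\]
Then every $\lambda\in\CC^m$ can be written as $\lambda=au$ with $a\in\CC$ and $u\in U$.
\end{lemma}

\begin{proof}
After multiplying by a scalar, we may assume that $\|\lambda\|_\circ=1$ and that $\mu=\re\lambda$ satisfies $\|\mu\|_\circ\ge1/2$. We may also assume that $|\mu_1|\ge|\mu_2|\ge\cdots$. For $k\in[n]$, let $J_k=\{i\in[m]:i\equiv k\bmod n\}$. Then $\|\mu_{J_k}\|_2\ge|\mu_k|$ and $\|\mu_{J_k}\|_2^2\ge n^{-1}\sum_{i>n}\mu_i^2$. Therefore
\begin{equation}\label{eq:parts}
\frac12\le\|\mu\|_\circ\le\frac1{\sqrt\Lambda}\sum_{i\le n}|\mu_i|+\Big(\sum_{i>n}\mu_i^2\Big)^{1/2}\le\frac2{\sqrt n}\sum_{k=1}^n\|\mu_{J_k}\|_2 .
\end{equation}

Put $X_k=\sum_{i\in J_k}\lambda_i\xi_i'$, and let $q_k$ be a median of $\re X_k$. Let $r_k$ be the sign of $\re X_k-q_k$, with ties broken by independent randomization so that $\E r_k=0$. The pairs $(X_k,r_k)$ are independent. Since $\E X_k=0$, we have $\E[X_k\mid r_k]=b_kr_k$, where $b_k=\E\,r_kX_k$. We also have $|q_k|\le\E|\re X_k-q_k|$. Hence, by \eqref{eq:bernstein},
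\[
\re b_k=\E|\re X_k-q_k|\ge\tfrac12\E|\re X_k|\ge c\|\mu_{J_k}\|_2 .
\]
Realize $S_n$ as $\sum_kr_k$. By symmetry $\E[r_k\mid S_n]=S_n/n$, so
\[
\E\Big[\sum_i\lambda_i\xi_i'\,\Big|\,S_n\Big]=bS_n,\qquad b=\frac1n\sum_kb_k .
\]
By \eqref{eq:parts}, $|b|\ge c_2/\sqrt n$ for a suitable $c_2$. Thus $(|b|/b)\lambda\in U$.
\end{proof}

Let $Z\in\RR^N$ have independent coordinates distributed as $c_2S_n/\sqrt n$, and put $\Gamma_l=(\Phi_l')^\top$. The coordinates of $\Gamma_lu$ are independent. Together with \eqref{eq:dual}, this gives
\begin{equation}\label{eq:order}
Z^l\preceq\Gamma_lu\quad\text{and}\quad\|u\|_2\le\sqrt\Lambda\qquad\text{for all }u\in U .
\end{equation}

\subsection{The uniform lower bound}

The next lemma takes a minimum over as many as $e^{HL}$ choices, but its error term does not depend on $L$. The proof uses a different exponent at each step, as in the usual upper bound for the generalized random energy model \cite{D}.

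\begin{lemma}\label{lem:tensor}
Let $U_0\subset U$ be nonempty, with $|U_0|\le e^H$ and $H>0$. Let $a\in\CC^L$ be a unit vector, and let $F:\CC^N\to[0,\infty)$ be convex and $1$-Lipschitz. With probability at least $1-e^{-H}$,
\[
\min_{u_1,\dots,u_L\in U_0}F(a_1\Gamma_1u_1,\dots,a_L\Gamma_Lu_L)\ge\E F(D_aZ)-6R\sqrt{\Lambda H}.
\]
\end{lemma}

\begin{proof}
We discard the blocks with $a_l=0$ and relabel the others, so that $|a_1|\ge\dots\ge|a_L|>0$. Put $b=R\sqrt\Lambda$, $t_0=b/\sqrt H$ and $t_l=t_0|a_l|^2$. Then $t_0\ge t_1\ge\dots\ge t_L$ and $\sum_{l\ge1}t_l=t_0$. For a convex function $f\ge0$ on $\CC^d$, define the convex function
\[
Qf(y)=\inf_{y'}\Big\{f(y')+\frac{t_0}{16b^2}\|y-y'\|_2^2\Big\}.
\]

Fix $u\in U_0$. The linear map $\Gamma\mapsto a_l\Gamma u$ has norm at most $|a_l|\sqrt\Lambda$ with respect to the Frobenius norm. Hence the infimal convolution in Lemma \ref{lem:convex}(i), applied to $\Gamma\mapsto f(a_l\Gamma u)/t_l$, is at least $Qf(a_l\Gamma u)/t_l$. That lemma, Jensen's inequality and \eqref{eq:order} give
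\begin{equation}\label{eq:onestep}
\E e^{-f(a_l\Gamma_lu)/t_l}\le e^{-\E Qf(a_l\Gamma_lu)/t_l}\le e^{-\E Qf(a_lZ^l)/t_l}.
\end{equation}

Let $Q_l$ denote $Q$ acting on the $l$-th variable. Put $F_L=V_L=F$. For $y\in(\CC^d)^{l-1}$, define recursively
\[
F_{l-1}(y)=\E\,(Q_lF_l)(y,a_lZ^l),\qquad V_{l-1}(y)=\min_{u\in U_0}V_l(y,a_l\Gamma_lu).
\]
The functions $F_l$ are deterministic, convex and nonnegative. The random function $V_l$ depends only on $\Gamma_{l+1},\dots,\Gamma_L$, and $V_0$ is the minimum in the statement. We claim that, for $0\le l\le L$ and each fixed $y$,
\begin{equation}\label{eq:induction}
t_l\log\E e^{-V_l(y)/t_l}\le H\sum_{k>l}t_k-F_l(y).
\end{equation}
This is trivial for $l=L$. Assume it for some $l\ge1$. Conditioning on $\Gamma_l$ and then using \eqref{eq:onestep}, we get
\begin{align*}
\E e^{-V_{l-1}(y)/t_l}
&\le\sum_{u\in U_0}\E e^{-V_l(y,a_l\Gamma_lu)/t_l}\\
&\le\exp\Big(\frac H{t_l}\sum_{k>l}t_k\Big)\sum_{u\in U_0}\E e^{-F_l(y,a_l\Gamma_lu)/t_l}
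\le\exp\Big(\frac1{t_l}\Big(H\sum_{k\ge l}t_k-F_{l-1}(y)\Big)\Big).
\end{align*}
By Jensen's inequality, $t\log\E e^{-V/t}$ is nonincreasing in $t$. Since $t_{l-1}\ge t_l$, this proves \eqref{eq:induction} for $l-1$.

For $l=0$, Markov's inequality shows that $V_0\ge F_0-2t_0H=F_0-2b\sqrt H$ with probability at least $1-e^{-H}$. An infimum of expectations is at least the expectation of the infimum. Therefore
\[
F_0\ge\E\,(Q_1\cdots Q_LF)(D_aZ)\ge\E F(D_aZ)+\inf_{r\ge0}\Big(\frac{t_0r^2}{16b^2}-r\Big)=\E F(D_aZ)-4b\sqrt H,
\]
where the second inequality uses that $F$ is $1$-Lipschitz on $\CC^N$.
\end{proof}

We can now prove the theorem of this section.

\begin{proof}[Proof of Theorem \ref{th:quotient}]
We use the bounds of Lemma \ref{lem:norms} throughout. By the third of them, the solution of least Euclidean norm satisfies $\|u\|_2\le C\sqrt\rho\,\|\zeta\|_2$. Hence
\[
\|u\|_{\I,1}\le\sqrt G\,\|u\|_2\le C\sqrt{mL/\bar g}\,\|\zeta\|_2 .
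\]
This settles the case $\bar g\ge\Lambda$. In the other case it suffices to find a solution with
\begin{equation}\label{eq:goal}
\|u\|_1\le C\sqrt{mL/\Lambda}\,\|\zeta\|_*,\qquad\|u\|_2\le\rho^{1/4}\|\zeta\|_* .
\end{equation}

Put $t=\frac{c_2}8\sqrt{n/L}$. Let
\[
F(y)=\Big(\sum_{j=1}^N\big(|(M^*y)_j|-t\big)_+^2\Big)^{1/2}
\]
be the distance from $M^*y$ to the set $\{\theta:\|\theta\|_\infty\le t\}$. This function is convex and $1$-Lipschitz.

We first estimate $\E F(D_aZ)$ for a unit vector $a\in\CC^L$. Let $q_j$ be the Euclidean norm of the $j$-th row of $M^*D_a$. Then $\sum_jq_j^2\ge d/4$. The real or the imaginary part of this row has norm at least $q_j/\sqrt2$. By the Paley--Zygmund inequality and symmetry, its inner product with a vector of random signs is at least $q_j/2$ with probability at least $1/24$. The vector $Z$ is $c_2/\sqrt n$ times a sum of $n$ independent sign vectors, so
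\[
\Prob\big\{|(M^*D_aZ)_j|\ge c_2\sqrt n\,q_j/2\big\}\ge24^{-n}\ge\rho^{1/4}.
\]
It follows that
\[
\big(\E F(D_aZ)^2\big)^{1/2}\ge\rho^{1/8}\Big(\sum_j\big(c_2\sqrt n\,q_j/2-t\big)_+^2\Big)^{1/2}
\ge\rho^{1/8}\Big(\frac{c_2\sqrt{nd}}4-t\sqrt N\Big)=\frac{c_2}8\rho^{1/8}\sqrt{nd}.
\]
As a function of the $nN$ signs, $F(D_aZ)$ is convex and $1$-Lipschitz. Its variance is thus bounded, by Lemma \ref{lem:convex}(ii), and
\begin{equation}\label{eq:mean}
\E F(D_aZ)\ge c\rho^{1/8}\sqrt d-C .
\end{equation}

Next, put $H=4m\Lambda$. Choose a Euclidean $\rho$-net $U_0\subset U$ with at most $(1+2\sqrt\Lambda/\rho)^{2m}\le e^H$ points. Choose also a $\rho$-net of the unit sphere of $\CC^L$ with at most $(3/\rho)^{2L}\le e^{H/2}$ points. With probability at least $1-e^{-H/2}$, the conclusion of Lemma \ref{lem:tensor} holds for all $a$ in the second net.

Let $\lambda\in\CC^{mL}$ satisfy $\|\lambda\|_\circ=1$. By Lemma \ref{lem:minorant} and \eqref{eq:dual}, we can write $\lambda^l=a_lu_l$ with $\|a\|_2=1$ and $u_l\in U$. Replace $a$ and the $u_l$ by nearest points of the nets. The resulting vector $\tilde\lambda$ satisfies $\|\lambda-\tilde\lambda\|_2\le2\rho\sqrt\Lambda$ and $\|\tilde\lambda\|_2\le\sqrt\Lambda$. By Lemma \ref{lem:norms},
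\[
\|\Phi^\top\lambda-(\Phi')^\top\tilde\lambda\|_2\le C\sqrt{m\Lambda}.
\]
Combining this with Lemma \ref{lem:tensor} and \eqref{eq:mean}, and using that $\rho$ is small, we find
\begin{equation}\label{eq:far}
F(\Phi^\top\lambda)\ge\sqrt d\,\big(c\rho^{1/8}-C\Lambda^2\rho^{1/2}\big)\ge\rho^{1/4}\sqrt d=\rho^{-1/4}\sqrt m .
\end{equation}

Finally, let $K=\{u:\|u\|_2\le\rho^{1/4},\ \|u\|_1\le\sqrt m/t\}$. Its support function at $\theta=M^*\Phi^\top\lambda$ equals
\[
\inf_{\theta=\theta'+\theta''}\Big\{\rho^{1/4}\|\theta'\|_2+\frac{\sqrt m}t\|\theta''\|_\infty\Big\}.
\]
In each decomposition, either $\|\theta''\|_\infty\ge t$ or $\|\theta'\|_2\ge F(\Phi^\top\lambda)$. By \eqref{eq:far}, the infimum is at least $\sqrt m$. This holds whenever $\|\lambda\|_\circ=1$, so the compact convex set $m^{-1/2}\Phi MK$ contains the unit ball of $\|\cdot\|_*$. Since $\sqrt m/t\le C\sqrt{mL/\Lambda}$, this proves \eqref{eq:goal}.
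\end{proof}

\section{Proofs of the main results}

\subsection{Exact recovery}

\begin{proof}[Proof of Theorem \ref{th:exact}]
(i) Apply Lemma \ref{lem:blocks} with $M=\Psi$, $\kappa_l=1$ and $t=0$, together with Lemma \ref{lem:width}. W.h.p., every $z\in\ker A$ satisfies
\[
\|z\|_{\B,1}\le\|\Psi z\|_{\B,1}+\varepsilon\sqrt L\,\|z\|_2
\le C(1+\varepsilon\sqrt L)\beta_g^{-1}\|z\|_{\I,1}+C\delta\|z\|_{\B,1}.
\]
The last term can be absorbed in the left side. Let $S$ be the union of the nonzero groups of some $x\in\loc$. The assumption on $m$ gives
\[
\|z_S\|_{\I,1}\le\sqrt s\,\|z\|_{\B,1}\le\tfrac14\|z\|_{\I,1}.
\]
By \eqref{eq:cone}, $\|x+z\|_{\I,1}>\|x\|_{\I,1}$ unless $z=0$.

(ii) We write the assumption as $\beta_g^2\le bs(1+\varepsilon^2L)$, with a small constant $b$. Let $v$ be a real unit vector that vanishes on $B_1$ and has exactly $s$ nonzero groups in each other block, all of the same norm. For $0\le\alpha\le1$, let $\Psi$ be the rotation given by
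\[
\Psi e_1=(\cos\alpha)e_1+(\sin\alpha)v,\qquad\Psi v=-(\sin\alpha)e_1+(\cos\alpha)v,
\]
and by the identity on $\{e_1,v\}^\perp$. Then $\|\Psi-I\|\le\alpha$. Put
\[
x=\Psi^*v=(\sin\alpha)e_1+(\cos\alpha)v .
\]
We have $x\in\loc$ and $\|x\|_{\I,1}\ge(\cos1)\sqrt{s(L-1)}\ge\sqrt{sL}/3$. It suffices to find $z$ with $Az=Ax$ and $\|z\|_{\I,1}<\sqrt{sL}/3$. Let $K\ge1$ be a large constant.

Suppose first that $\varepsilon^2L\ge K$, and take $\alpha=\varepsilon/2$. Apply Theorem \ref{th:quotient} and Lemma \ref{lem:fixed} to the first block. W.h.p.\ there is a vector $u$ supported in $B_1$ with $\Phi u=\Phi e_1$, $\|u\|_2\le1/2$ and $\|u\|_{\I,1}\le C\beta_g$. The vector $k=(e_1-u)/(1-u_1)$ lies in $\ker\Phi$, and $k-e_1$ is orthogonal to $e_1$ and $v$. Hence
\[
z=x+(\cot\alpha)\Psi^*k=\frac{e_1}{\sin\alpha}+(\cot\alpha)(k-e_1)
\]
satisfies $Az=Ax$ and
\[
\|z\|_{\I,1}\le\frac{C(1+\beta_g)}\varepsilon\le C\big(K^{-1/2}+\sqrt b\big)\sqrt{sL}.
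\]
This is less than $\sqrt{sL}/3$ if $K$ is large and $b$ is small.

Suppose now that $\varepsilon^2L<K$, and take $\alpha=0$. By Theorem \ref{th:quotient} and Lemma \ref{lem:fixed}, w.h.p.\ there is $z$ with $Az=Ax$ and
\[
\|z\|_{\I,1}\le C\sqrt L\,\beta_g\le C\sqrt{b(1+K)}\sqrt{sL}.
\]
With $K$ already fixed, it remains to decrease $b$.
\end{proof}

\subsection{The lower bound on the error}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We take $C_1\ge1\ge c_1$, and the constants $C$ in this proof do not depend on $C_1$ or $c_1$. The interval for $\varepsilon$ is empty unless $L\ge4$, so we may assume that $h\le\bar g\le2h$. Then $\Theta\le\sqrt L\,\beta_h/\beta_g\le\sqrt2\,\Theta$, and the assumptions give
\begin{equation}\label{eq:params}
\varepsilon\le\frac12,\qquad\frac\varepsilon{\beta_g}\le\frac1{\beta_h},\qquad
\frac{\beta_g}\varepsilon\le\frac{\sqrt L\,\beta_h}{C_1},\qquad1\le\sqrt s\le\beta_g .
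\end{equation}
Let $P$ be the coordinate projection onto $B_2\cup\dots\cup B_L$, and put
\[
v=\varepsilon^{-1}P\Psi e_1,\qquad w=\Psi^*v .
\]
By \eqref{eq:leak}, we have $\|(P\Psi)_{:,B_1}\|\le\varepsilon$, $\|w\|_2=\|v\|_2\le1$ and $\|v\|_1\ge\sqrt N/10$.

We first construct a preimage of $Aw$ with small group $\ell_1$ norm. The upper left $d\times d$ corner $M$ of $\Psi$ has singular values in $[1/2,1]$. Apply Theorem \ref{th:quotient} and Lemma \ref{lem:fixed} to the first block. W.h.p.\ there is a vector $u$, supported in $B_1$ and depending only on $\Phi_1$, such that
\[
\Phi_1Mu=\Phi_1Me_1,\qquad\|u\|_{\I,1}\le C\beta_g,\qquad\|u\|_2\le C\delta .
\]
Put $v'=\varepsilon^{-1}P\Psi u$. Then $\|v'\|_2\le C\delta$ and $\varepsilon^{-1}\Phi\Psi(e_1-u)=\Phi(v-v')$. The vector $v'$ vanishes on $B_1$ and is independent of $\Phi_2,\dots,\Phi_L$. Lemma \ref{lem:fixed}, applied conditionally on $\Phi_1$, therefore gives $\|m^{-1/2}\Phi v'\|_*\le C\delta$ w.h.p. By Theorem \ref{th:quotient} for the whole matrix $A$, w.h.p.\ there is $u'$ with $Au'=m^{-1/2}\Phi v'$ and $\|u'\|_{\I,1}\le C\delta\sqrt L\,\beta_h$. In view of \eqref{eq:params}, the vector $z_0=\varepsilon^{-1}(e_1-u)+u'$ satisfies
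\begin{equation}\label{eq:cheap}
Az_0=Aw,\qquad\|z_0\|_{\I,1}\le C(C_1^{-1}+\delta)\sqrt L\,\beta_h .
\end{equation}

We now work on the event where \eqref{eq:cheap} holds and where Lemma \ref{lem:blocks} holds for the matrix $P\Psi$ and the vector $v$, with $\kappa_1=\varepsilon$ and $\kappa_l=1$ for $l\ge2$. This event does not depend on $x_0$, $t$ or $\eta$. By scaling we may assume that $t=1$. Let $\hat x\in\Delta_\eta(A(x_0+w))$ with $\eta\le c_1$, and put $z=\hat x-x_0$. Suppose, for a contradiction, that $\|z\|_2<c_1/\varepsilon$. Write $b=C_1^{-1}+\delta+c_1$.

The vector $x_0+z_0$ is feasible for \eqref{eq:program}. Hence \eqref{eq:cone}, \eqref{eq:params} and \eqref{eq:cheap} give
\begin{equation}\label{eq:small}
\|z\|_{\I,1}\le\|z_0\|_{\I,1}+2\sqrt s\,\|z\|_2\le Cb\sqrt L\,\beta_h .
\end{equation}
Put $y=P\Psi z-v=P\Psi(z-w)$. Then
\[
\frac1m\|\Phi y\|_1\le\sqrt L\,\|A(z-w)\|_2\le c_1\sqrt L .
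\]
By the second inequality in \eqref{eq:params}, the quantity $\nu$ of Lemma \ref{lem:blocks} satisfies
\[
\nu(z,1)\le\delta+\frac{\|z\|_{\I,1}}{\beta_h}+\delta\varepsilon\|z^1\|_2+\delta\|Pz\|_{\B,1}
\le Cb\sqrt L+\delta\|Pz-v\|_{\B,1}.
\]
Here we used \eqref{eq:small} and $\|v\|_{\B,1}\le\sqrt L$. That lemma now yields
\[
\|Pz-v\|_{\B,1}\le\|y\|_{\B,1}+\varepsilon\sqrt L\,\|z\|_2\le Cb\sqrt L+C\delta\|Pz-v\|_{\B,1}.
\]
Since $\delta$ is small, it follows that $\|Pz-v\|_{\B,1}\le Cb\sqrt L$.

On the other hand, $\sqrt h\,\beta_h\le\sqrt d$, so \eqref{eq:small} gives $\|Pz\|_1\le\sqrt h\,\|z\|_{\I,1}\le Cb\sqrt N$. Consequently
\[
\frac{\sqrt N}{10}\le\|v\|_1\le\|Pz\|_1+\sqrt d\,\|Pz-v\|_{\B,1}\le Cb\sqrt N .
\]
This is impossible when $c_1$ is small and $C_1$ and $C_0$ are large.
\end{proof}

\subsection{The upper bounds on the error}

\begin{proof}[Proof of Theorem \ref{th:upper}]
(i) We combine Lemma \ref{lem:width} and Theorem \ref{th:quotient} in the manner of \cite{W}. Choose $u$ with $Au=\zeta$ and
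\[
\|u\|_{\I,1}\le C\sqrt L\,\beta_{\bar g}\|\zeta\|_*=C\Theta\beta_g\|\zeta\|_* .
\]
The vector $x+u$ is feasible. Hence, by \eqref{eq:cone}, the error $z=\hat x-x$ satisfies
\[
\|z\|_{\I,1}\le\|u\|_{\I,1}+2\sqrt s\,\|z\|_2+2\sigma_s(x)_{\I,1}.
\]
As $Az=\zeta$ and $\|\zeta\|_2\le\Theta\|\zeta\|_*$, Lemma \ref{lem:width} gives
\[
\|z\|_2\le C\Theta\|\zeta\|_*+C\beta_g^{-1}\big(\sqrt s\,\|z\|_2+\sigma_s(x)_{\I,1}\big).
\]
The ratio $\sqrt s/\beta_g$ is small, so \eqref{eq:uniform} follows. For \eqref{eq:instance}, let $x_0\in\Sigma_{\I,s}$ be closest to $x$ in $\ell_2$. Apply \eqref{eq:uniform} to $x_0$ and $\zeta=A(x-x_0)$, and use Lemma \ref{lem:fixed} and the triangle inequality.

(ii) Write $\Psi=I+E$, where $\|E\|\le b\rho/\sqrt L$ for a small constant $b\le1$. We use Lemma \ref{lem:norms}. We also use Lemma \ref{lem:width} and Theorem \ref{th:quotient} for each block separately, with the identity basis. Put $D=\sqrt{d/g}$. Since $1+\Lambda\le1/\rho$, we have $\beta_g\le D\le\beta_g/\rho$.

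Let $z=\hat x-x$. By optimality, there is a subgradient $\theta$ of $\|\cdot\|_{\I,1}$ at $\hat x$ that is orthogonal to $\ker A$. Each group of $\theta$ has norm at most $1$, so
\[
\|\theta^l\|_2\le D,\qquad\|E\theta\|_2\le b\beta_g,\qquad\|(\Psi\theta)^l\|_2\le2D .
\]
Fix $l$. Choose $u\in\CC^d$ with $m^{-1/2}\Phi_lu=\zeta^l$ and $\|u\|_{\I,1}+\beta_g\|u\|_2\le C\beta_g\|\zeta^l\|_*$. The vector $(\Psi z)^l-u$ lies in $\ker\Phi_l$, so it is orthogonal to $(\Psi\theta)^l$. This can be rewritten as
\[
\langle\theta^l,z^l\rangle=\langle\theta^l+(E\theta)^l,u\rangle-\langle(\Psi\theta)^l,(Ez)^l\rangle-\langle(E\theta)^l,z^l\rangle .
\]
The subgradient inequality gives $\|\hat x^l\|_{\I,1}-\|x^l\|_{\I,1}\le\re\langle\theta^l,z^l\rangle$. By \eqref{eq:cone}, it follows that
\[
\|z^l\|_{\I,1}\le C\beta_g\|\zeta^l\|_*+2D\|(Ez)^l\|_2+(b\beta_g+2\sqrt s)\|z^l\|_2 .
\]
We also have $m^{-1/2}\|\Phi_lz^l\|_2\le\|\zeta^l\|_2+C\rho^{-1/2}\|(Ez)^l\|_2$. Insert both bounds in Lemma \ref{lem:width} for the $l$-th block. Since $b$ and $\sqrt s/\beta_g$ are small, we obtain
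\[
\|z^l\|_2\le C\|\zeta^l\|_*+C\rho^{-1}\|(Ez)^l\|_2 .
\]
Taking the Euclidean norm over $l$ gives $\|z\|_2\le C\|\zeta\|_*+Cb\|z\|_2$. The claim follows when $b$ is small.
\end{proof}

\end{document}
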